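# Sharp Ambiguity Bounds for Single-Port Fault Localisation on Transmission Lines in Linear Electrical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fault localisation method of Selvaratnam et al. returns a set of candidate locations, with no bound on its size. Under the assumptions of that method, we bound the number of interior points of the search domain that explain noise-free measurements. The fault is a passive one-port that occurs at an unknown time. It excites $r$ modes of distinct speeds on a uniform line, embedded in a well-posed linear network. If the fault impedance is known and one degenerate class of networks is excluded, at most $2r^2$ locations survive in each sufficiently short interval, whatever the sources. For a fault in steady state, at most $2r^2$ survive in total. If, in steady state, every mode is also dispersive, the bound drops to $2r-1$ with no network excluded, even for an unknown finite-dimensional impedance. A single sensor satisfying the assumptions then gives uniqueness. For lines with a constant modal transformation and generic speeds, we construct passive reciprocal networks that attain each bound at arbitrarily prescribed locations.

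## I. Introduction

Each location that a fault locator cannot rule out is another site for a repair crew to visit. A localisation guarantee should therefore limit the length of the candidate list, as well as place the fault on it.

Selvaratnam, Moreschini, Das, Parisini and Sandberg [1] locate faults along a known edge of a linear time-invariant (LTI) network with infinite-dimensional dynamics. They prove that the true location and time minimise a cost function, but leave open how many other minimisers there may be. Some ambiguity is unavoidable, because distinct faults can produce identical measurements. This paper quantifies it.

We adopt the assumptions of [1], and consider a passive one-port fault, such as a line-to-ground or line-to-line fault, on a uniform line. The fault excites $r$ modes of distinct speeds. The line and fault type determine an integer $N\le 2r^2$, with equality for generic speeds. Measurements are exact, and only interior points of the search domain are counted. The contributions are as follows.

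*i)* For known impedance and arbitrary sources, each sufficiently short interval contains at most $N$ solutions, unless the network is *blind* in the sense of Definition 1 (Theorem 1).

*ii)* For a fault in steady state, the same bound holds globally. If the modes are also dispersive, there are at most $2r-1$ solutions, blind or not. There is then exactly one if $r=1$ or if there is a single sensor (Theorem 2).

*iii)* On lines with a constant modal transformation, passive reciprocal networks attain both $N$ and $2r-1$ at any prescribed locations (Theorem 3). No algorithm can therefore guarantee a shorter list.

The main tool is a consequence of the sensing assumption that [1] introduces to justify a Laplace inversion. When the sensors carry no redundant information, this assumption forces one and the same mode to reach them first, wherever the fault lies (Proposition 1).

Expressing driving-point and transfer impedances as functions of fault position is standard in phasor-based localisation [2]. The idea that a distorted wavefront encodes distance underlies travelling-wave methods such as [3], [4]. Limits imposed by measurement noise on fault classification are studied in [5]. The closest identifiability problem is the echolocation problem of Wyman and Xi [6], who note that echoes determine a point on a string up to reflection. There, the excitation is a known impulse and the observer stands at the unknown point. We know of no earlier bound that is uniform over the surrounding network and allows an unknown fault time. The tools used here, namely zero counting for exponential sums [7] and almost periodicity [8], are classical.

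Section II formulates the problem, and Section III derives a wave model. Upper bounds are proved in Section IV and attained in Section V. Section VI concludes.

### A. Nomenclature

The imaginary unit is $\hat\jmath$, the unit step is $\mathbf 1$, and $\sigma:=\operatorname{Re}s$. The open right half-plane is $\mathbb C^+$, and $\mathcal H_\infty$ is the space of bounded analytic functions on it. Upper-case letters denote Laplace transforms, and the argument $s$ is often omitted. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Unless stated otherwise, such estimates are uniform on a half-plane $\sigma\ge\beta$, where $\beta$ may be enlarged finitely many times within a proof.

Three standard facts are used.

* **(F1)** A nonzero combination of $p$ functions $d\mapsto e^{\mu d}$, with distinct real $\mu$, has at most $p-1$ real zeros [7]. Equivalently, interpolation by these functions at $p$ distinct points is uniquely solvable.
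* **(F2)** A locally square integrable signal of exponential order that vanishes before time $\theta$ has a transform that is $O(e^{-\theta\sigma})$. Conversely, a bound $O(|s|^pe^{-\theta\sigma})$ forces the signal to vanish almost everywhere before $\theta$ (Paley–Wiener).
* **(F3)** A nonzero function that is meromorphic at $\infty$ is asymptotic to $cs^p$, with $c\ne0$ and $p\in\mathbb Z$.

## II. Problem Formulation

### A. Network modelling

As in [1], the network has voltage sources at Port 1 and current sources at Port 2. Port 3 has dimension $n_3$, and each of its $n_3$ sensors measures both voltage and current. The fault is connected to Port 4, which is scalar here. The known signal is $u:=(v_1,i_2,v_3,i_3)$. The faulty edge is $[0,L]$, the search domain $\mathcal D\subset(0,L)$ is a compact interval, and the fault location $\ell$ lies in its interior.

**Assumption 1 (Network, sensors and fault).**

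1. The port signals are locally square integrable and of exponential order $\alpha$. They satisfy $I=Y(s;\ell)V$, where the admittance $Y(s;d)$ is continuous, and analytic in $s$, for $\sigma>\alpha$ and $d\in\mathcal D$.
2. Let $\underline Y:=\left[\begin{smallmatrix}Y_{22}&Y_{24}\\Y_{32}&Y_{34}\end{smallmatrix}\right]$. There exist $\beta>\max\{0,\alpha\}$, $\tau\ge0$ and $M,M'>0$ such that, for all $\sigma\ge\beta$, $d\in\mathcal D$ and vectors $x$,
$$\|Y\|\le Me^{\tau\sigma},\qquad \|\underline Yx\|\ge M'e^{-\tau\sigma}\|x\|.\tag{1}$$
Moreover, $u$ vanishes on $[0,3\tau)$.
3. The fault impedance $\Phi\in\mathcal H_\infty$ is positive real. The fault current $i_f:=-i_4$ is nonzero, and
$$i_f=0\text{ on }[0,t_f),\qquad v_f(t)=\mathbf 1(t-t_f)v_4(t),\qquad V_f=\Phi I_f.\tag{2}$$

These are Assumptions 1–7 of [1], with square integrability and $i_f\neq0$ added. No upper bound on $t_f$ is needed.

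The edge obeys the Telegrapher's equation with constant symmetric $n\times n$ matrices $\mathbf L,\mathbf C\succ0$ and $\mathbf R,\mathbf G\succeq0$. A nonzero vector $b\in\mathbb R^n$ specifies the fault type: $v_4$ is $b^\top$ times the conductor voltages, and the injected current is $bi_4$. Define
$$\Gamma:=s\big[(\mathbf L+\mathbf R/s)(\mathbf C+\mathbf G/s)\big]^{1/2},\qquad Z_c:=\Gamma^{-1}(\mathbf Ls+\mathbf R),\qquad Z_0:=\tfrac12b^\top Z_cb.$$
Both $Z_c$ and $Z_0$ are algebraic and analytic at $\infty$, and $Z_c(\infty)\succ0$. Hence $|\Phi+Z_0|\asymp1$.

**Assumption 2 (Modes).** There is a decomposition $Z_cb=b_1+\dots+b_r$ with $\Gamma b_k=\gamma_kb_k$ and
$$\gamma_k(s)=\lambda_ks+a_k(s),\qquad\lambda_1>\dots>\lambda_r>0,$$
where $a_k$ and $b_k\not\equiv0$ are analytic at $\infty$.

This holds for every lossless line, and whenever $\mathbf{LC}$ has simple eigenvalues. Each $\gamma_k$ is algebraic, and real for large real $s$. The line is *dispersive* if no $a_k$ is constant. A single conductor is dispersive exactly when $\mathbf{RC}\ne\mathbf{GL}$.

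Negative indices denote the opposite direction of travel, so $\gamma_{-k}:=-\gamma_k$, and likewise for $\lambda_k$ and $a_k$. Let $\mathcal K:=\{\pm1,\dots,\pm r\}$, and define
$$g:=\min_{k\ne m\in\mathcal K}|\lambda_k-\lambda_m|,\qquad\Lambda:=\sum_{k=1}^r\lambda_k,\qquad\rho(d):=\operatorname{dist}(d,\partial\mathcal D).$$
Let $N$ be the number of distinct nonzero functions $\gamma_k+\gamma_m$ with $k,m\in\mathcal K$. Then $2r\le N\le2r^2$, and $N=2r^2$ for generic $\lambda_1,\dots,\lambda_r$.

**Assumption 3 (Well-posed embedding).** Port 3 is terminated by a source-free LTI load, which confines $(V_3,I_3)$ to an $n_3$-dimensional subspace for each $s$. Let $w^+$ and $w^-$ be the voltage waves entering and leaving the edge at its two ends. The rest of the network, including the load, is described by
$$w^+=Sw^-+F(V_1,I_2),\qquad(V_3,I_3)=Hw^-+H_0(V_1,I_2),$$
where $S,F,H,H_0$ are bounded and analytic on some right half-plane.

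The surrounding network may be active, unstable or infinite-dimensional.

**Case Study 1 (Transposed line).** The three-phase line simulated in [1] has two modal speeds, in the ratio of about $4.2$. It is dispersive, since $\mathbf R\succ0$ and $\mathbf G=0$. A line-to-ground fault has $r=2$ and $N=8$. A line-to-line fault has $r=1$ and $N=2$.

### B. Fault localisation

A point $d\in\operatorname{int}\mathcal D$ is a *solution* if there are port signals, with the measured $u$, that satisfy $I=Y(s;d)V$ and satisfy (2) with some $\theta\ge0$ in place of $t_f$. Let $\mathcal S$ be the set of solutions. When $\Phi$ is rational, let $\mathcal S_{\rm rat}\supseteq\mathcal S$ be the set obtained by allowing any rational positive real $\Phi'\in\mathcal H_\infty$ in place of $\Phi$.

**Problem 1 (Ambiguity).** Under Assumptions 1–3, how large can $\mathcal S$ and $\mathcal S_{\rm rat}$ be?

Any method that never discards the true location must return all of $\mathcal S$.

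## III. Wave Modelling

Assumptions 1–3 are in force throughout Sections III and IV. For fixed $s$, let $\mathcal W$ be the span of the functions $d\mapsto e^{-\gamma_kd}$, $k\in\mathcal K$, and let $\mathcal W^2$ be the span of their pairwise products. For large real $s$, (F1) shows that nonzero elements of $\mathcal W$ and $\mathcal W^2$ have at most $2r-1$ and $N$ real zeros, respectively.

**Lemma 1 (Port relations).** *With Port 4 placed at $d\in\mathcal D$,*
$$(V_3,I_3)=U^0+T(d)I_4,\qquad V_4=V^0(d)+Z(d)I_4,\tag{3}$$
*where $U^0$ and $V^0(d)$ are the responses of the fault-free network. The entries of $T$ and $V^0$ lie in $\mathcal W$, and $Z\in\mathcal W^2$. Uniformly in $d$,*
$$Z(d)=Z_0+O(e^{-g\rho(d)\sigma}),\qquad\|T(d)\|=O(1),\qquad\|T(d)\|^{-1}=O(e^{3\tau\sigma}).\tag{4}$$

*Proof:* The conductor voltages at position $x$ are [10]
$$e^{-\Gamma x}w_0^++e^{-\Gamma(L-x)}w_L^++\tfrac12e^{-\Gamma|x-d|}Z_cb\,I_4.$$
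Put $\pi(d):=(e^{-\Gamma d}Z_cb,\ e^{-\Gamma(L-d)}Z_cb)$ and $P:=\left[\begin{smallmatrix}0&e^{-\Gamma L}\\e^{-\Gamma L}&0\end{smallmatrix}\right]$. Since $e^{-\Gamma x}Z_c$ is symmetric,
$$w^-=Pw^++\tfrac12\pi I_4,\qquad V_4=\pi^\top\operatorname{diag}(Z_c,Z_c)^{-1}w^++Z_0I_4.$$
For large $\beta$ we have $\|SP\|\le\frac12$, so the waves can be eliminated using Assumption 3. This gives (3), with $T$ and $V^0$ linear in $\pi$, and $Z-Z_0$ quadratic in $\pi$. The coefficients are bounded and independent of $d$.

By Assumption 2, the entries of $\pi$ lie in $\mathcal W$ and are $O(e^{-\lambda_r\min\{d,L-d\}\sigma})$. Since $g\le2\lambda_r$, the first two bounds follow.

By [1, Theorem 1 and Lemma 4], the bounds (1) imply that every solution of $I=Y(s;d)V$ satisfies $|I_4|\le Ce^{3\tau\sigma}\|(V_1,I_2,V_3,I_3)\|$ for a fixed $C$. Taking zero sources and $I_4=1$ gives the last bound. ∎

Let $v^0(d,t)$ be the signal with transform $V^0(d)$, and define
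$$E(d,\theta):=\int_\theta^\infty v^0(d,t)e^{-st}\,dt.$$
Consider a fault at $d$ with time $\theta$, impedance $\Phi'$ and current $I_f'$. Since $Z(d)$ is causal, the signal with transform $Z(d)I_f'$ vanishes before $\theta$. By (2) and (3), this fault explains the measurements exactly when
$$T(d)I_f'=T(\ell)I_f,\qquad(\Phi'+Z(d))I_f'=E(d,\theta).\tag{5}$$

**Definition 1 (Blind network).** The network is *blind* for $\Phi$ if, for every large real $s$, there exists $V\in\mathcal W$ such that $T(d)V(d)/(\Phi+Z(d))$ is a nonzero vector independent of $d$.

Blindness means that some fault-free voltage profile makes all locations look alike. It does not depend on the sources actually applied. The network in the case study of [1] is not blind for any $\Phi\not\equiv0$. Indeed, its ideal source gives $T(L)=0$ and $Z(L)=0$, whereas the identity $TV=\text{const}\cdot(\Phi+Z)$ would extend to $d=L$.

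## IV. Upper Bounds

### A. Algebraic analysis

Call $T$ *collinear* if $T(d)=h(d)T(\ell)$ for a scalar function $h(d,s)$. In that case $h\in\mathcal W$, $h$ is analytic in $s$, and $h(\ell)=1$.

**Lemma 2.** *If $n_3=1$, then $T$ is collinear. If $T$ is not collinear, then $\mathcal S$ and $\mathcal S_{\rm rat}$ have at most $2r-1$ elements.*

*Proof:* If $n_3=1$, the load confines every $T(d)$ to the same one-dimensional subspace, and $T(\ell)\ne0$.

If $T$ is not collinear, then by analyticity some $2\times2$ minor of $[\,T(d)\ \ T(\ell)\,]$ is a nonzero element of $\mathcal W$ at some large real $s$. Since $I_f\not\equiv0$, (5) forces this minor to vanish identically in $s$ at every solution. Now apply (F1). ∎

It remains to treat the collinear case, in which (5) becomes
$$E(d,\theta)=\frac{\Phi'+Z(d)}{h(d)}\,I_f.\tag{6}$$

### B. Wavefront analysis

One might expect different modes, or different directions of travel, to reach the sensors first from different parts of $\mathcal D$. The next result excludes this. Near a point where the order of arrival changed, the competing waves would almost cancel at high frequencies, in violation of (1).

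**Proposition 1 (Single leading wavefront).** *If $T$ is collinear, there exist one index $k\in\mathcal K$ and a function $c_k(s)$ such that, for every $d\in\operatorname{int}\mathcal D$,*
$$h(d)=c_ke^{-\gamma_kd}\big(1+O(e^{-g\rho(d)\sigma})\big).\tag{7}$$

*Proof:* Write $h(d,s)=\sum_{m\in\mathcal K}c_m(s)e^{-\gamma_m(s)d}$. All constants below are uniform in $d\in\mathcal D$.

*Step 1: $|h|$ is comparable to the modulus of a pure delay.* By (4), $\big|\log|h|\big|\le C(1+\sigma)$. Thus $\log|h|+C(1+\sigma)$ is a nonnegative harmonic function of $s$. It is continuous up to the line $\sigma=\beta$, where it is at most $2C(1+\beta)$. By the Herglotz representation [9], it is a multiple of $\sigma-\beta$ plus the Poisson integral of its boundary values. Hence, for some real $\delta(d)$,
$$|h(d,s)|\asymp e^{-\delta(d)\sigma}.\tag{8}$$

*Step 2: $\delta$ is piecewise affine.* Put $\eta:=\pm1/(2\lambda_1|s|)$. For large $\beta$, the sign can be chosen so that $d+i\eta\in\mathcal D$ for $0\le i<2r$. The numbers $\gamma_m\eta$ then lie in the unit disc and are at least $g/(4\lambda_1)$ apart. The Vandermonde matrix with nodes $e^{-\gamma_m\eta}$ therefore has a bounded inverse, so
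$$\max_m|c_me^{-\gamma_md}|\le C\max_{0\le i<2r}|h(d+i\eta,s)|.\tag{9}$$

In particular, each $c_m$ grows at most exponentially in $\sigma$. Choose a real sequence $s\to\infty$ along which every $-s^{-1}\log|c_m(s)|$ has a limit $\mu_m\in(-\infty,\infty]$. By (8), not all $\mu_m$ are infinite, and
$$\delta(d)=\min_m(\mu_m+\lambda_md)$$
wherever the minimum is attained only once. This excludes finitely many $d$. The formula extends to them because $h$ is continuous in $d$ and (8) is uniform. Since $\sigma|\eta|$ is bounded, (8) and (9) now give
$$|c_me^{-\gamma_md}|\le Ce^{-\delta(d)\sigma}\qquad(m\in\mathcal K,\ d\in\mathcal D).\tag{10}$$

*Step 3: $\delta$ has no corner.* Suppose it has distinct one-sided slopes $\lambda',\lambda''$ at $y\in\operatorname{int}\mathcal D$. Let $s_p:=p+\hat\jmath p^2$ for $p\in\mathbb N$. By (10), along a subsequence, every $c_m(s_p)e^{-\gamma_m(s_p)y}e^{\delta(y)p}$ converges to some $\kappa_m$. Define the entire function
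$$f(z):=\sum_m\kappa_me^{-\lambda_mz}.$$
The $a_m$ are bounded, so any real sequence $\xi_p=O(1/p)$ satisfies
$$e^{\delta(y)p}\,h(y+\xi_p,s_p)=f(s_p\xi_p)+o(1).\tag{11}$$

Fix $z\in\mathbb C$ and $\epsilon>0$. The real numbers $\omega$ with $|e^{-\hat\jmath\lambda_m\omega}-1|<\epsilon$ for all $m$ form a relatively dense set [8]. Choose such numbers $\omega_p=p\operatorname{Re}z+O(1)$, and put $\xi_p:=(\operatorname{Im}z+\omega_p)/p^2$. Then
$$p\,\xi_p\to\operatorname{Re}z,\qquad s_p\xi_p=z+\hat\jmath\omega_p+o(1).$$
Insert (8) into (11), let $p\to\infty$, and then let $\epsilon\to0$. This yields
$$|f(z)|\asymp\max\{e^{-\lambda'\operatorname{Re}z},e^{-\lambda''\operatorname{Re}z}\}\quad\text{on all of }\mathbb C.$$
Thus $f$ has exponential type and no zeros, so $f(z)=Ae^{Bz}$ by Hadamard's factorisation theorem. On the real axis, this contradicts $\lambda'\ne\lambda''$.

*Step 4: the other modes are exponentially smaller.* By Step 3, $\delta(d)=\mu_k+\lambda_kd$ on $\mathcal D$ for a single $k$. For $m\ne k$, apply (10) at the left endpoint of $\mathcal D$ if $\lambda_m>\lambda_k$, and at the right endpoint otherwise. Moving from that endpoint to $d$ gives
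$$|c_me^{-\gamma_md}|\le Ce^{-\delta(d)\sigma}e^{-g\rho(d)\sigma}.$$
Together with (8), this proves (7). ∎

### C. Arbitrary sources

Equation (6) is not an exponential sum in $d$, because each solution truncates $v^0$ at its own time $\theta$. The next proof shows that the discarded parts cancel when the solutions are close together.

**Theorem 1 (Known impedance).** *Suppose the network is not blind for $\Phi$. Let $\mathcal I\subset\operatorname{int}\mathcal D$ be a compact interval of length $\Delta$, at distance $\rho$ from $\partial\mathcal D$. If $\Delta<g\rho/(3\Lambda)$, then*
$$|\mathcal S\cap\mathcal I|\le N\le2r^2.$$
*In particular, every compact subset of $\operatorname{int}\mathcal D$ contains finitely many solutions.*

*Proof:* Suppose $\mathcal I$ contains $N+1\ge2r+1$ solutions. By Lemma 2, $T$ is collinear. Put $W(d):=(\Phi+Z(d))/h(d)$. By (4) and (7), on $\mathcal I$,
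$$W(d)=\frac{\Phi+Z_0}{c_k}\,e^{\gamma_kd}\big(1+O(e^{-g\rho\sigma})\big).\tag{12}$$
Take any $2r+1$ of these solutions $d_i$, with times $\theta_i$, and put $\theta:=\max_i\theta_i$. Let $\bar d$ be the midpoint of $\mathcal I$, and let $\Omega(s)$ be the determinant whose $i$th row is
$$\Big(W(d_i),\ \big(e^{-\gamma_m(d_i-\bar d)}\big)_{m\in\mathcal K}\Big).$$
The cofactors of its first column are analytic for all large $|s|$, where they are $O(e^{\Lambda\Delta|\sigma|})$. We estimate $I_f\Omega$ in two ways.

First, $I_fW(d_i)=E(d_i,\theta_i)$ by (6). For an index with $\theta_i=\theta$, this is $O(e^{-\theta\sigma})$. By (12), it is then $O(e^{(\lambda_1\Delta-\theta)\sigma})$ for every index. The leading term of (12) is a multiple of the column $m=-k$, and can be subtracted. Hence
$$|I_f\Omega|\le Ce^{(\Lambda\Delta+\lambda_1\Delta-g\rho-\theta)\sigma}\qquad(\sigma\ge\beta).\tag{13}$$

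Second, $V^0\in\mathcal W$, so $V^0(d_i)$ can be subtracted from the first column of $I_f\Omega$. This leaves the entire functions $-\int_0^{\theta_i}v^0(d_i,t)e^{-st}dt$. Thus $I_f\Omega$ continues analytically to all large $|s|$, and
$$|I_f\Omega|\le Ce^{-(\theta+\Lambda\Delta)\sigma}\qquad(\sigma\le\beta).\tag{14}$$

Now $(2\Lambda+\lambda_1)\Delta<g\rho$. By (13) and (14), $e^{(\theta+\Lambda\Delta)s}I_f\Omega$ is bounded near $\infty$, and so is analytic there. It also decays exponentially on the positive real axis. By (F3) it vanishes identically, and hence $\Omega\equiv0$.

Fix a large real $s$, and let $V\in\mathcal W$ interpolate $W$ at $2r$ of the solutions. Since $\Omega=0$ for every choice of one further solution, $V=W$ at all $N+1$ of them. Then $hV-\Phi-Z\in\mathcal W^2$ has $N+1$ zeros, so it vanishes identically. Therefore $TV/(\Phi+Z)=T(\ell)$, and the network is blind, a contradiction. ∎

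### D. Faults in steady state

**Definition 2 (Steady state).** The fault occurs *in steady state* if $t_0:=t_f-\lambda_1L\ge0$ and, for each $d\in\mathcal D$, the signal $v^0(d,\cdot)$ agrees on $[t_0,\infty)$ with a finite sum of terms $ct^pe^{\mu t}$, where $p\in\mathbb N$ and $c,\mu\in\mathbb C$.

This covers direct current, and alternating current with finitely many harmonics. It places no restriction on the time $\theta$ of a competing solution.

**Lemma 3.** *Suppose $T$ is collinear and the fault occurs in steady state. Let either $\Phi'=\Phi$, or both be rational positive real functions in $\mathcal H_\infty$. Suppose (6) holds at $d\in\operatorname{int}\mathcal D$ up to an error $O(e^{-t_1\sigma})$, where $t_1>t_f+\lambda_1L$. Then, with $k$ from Proposition 1,*
$$E(d,\theta)=e^{\gamma_k(d-\ell)}B\,E(\ell,t_f),\qquad B:=\frac{\Phi'+Z_0}{\Phi+Z_0}.\tag{15}$$
*If the line is dispersive, then $d=\ell$.*

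*Proof:* The true fault satisfies $I_f=E(\ell,t_f)/(\Phi+Z(\ell))$. By (4), (7) and $h(\ell)=1$, there exists $\epsilon>0$ with
$$E(d,\theta)=e^{\gamma_k(d-\ell)}B\,E(\ell,t_f)\big(1+O(e^{-\epsilon\sigma})\big)+O(e^{-t_1\sigma}).\tag{16}$$
This is $O(e^{-t_0\sigma})$. By (F2), replacing $\theta$ with $\max\{\theta,t_0\}$ leaves $E(d,\theta)$ unchanged. Definition 2 then gives
$$E(d,\theta)=e^{-s\theta}R',\qquad E(\ell,t_f)=e^{-st_f}R,$$
with $R,R'$ rational and $R\not\equiv0$.

The function $B$ is algebraic, and is analytic and nonzero at $\infty$. Thus $A:=e^{-a_k(d-\ell)}R'/(BR)$ is meromorphic at $\infty$. Since $t_1>t_f+\lambda_1L$, the additive error in (16) is exponentially smaller than the main term on the real axis. After decreasing $\epsilon$,
$$A(s)=e^{s(\theta-t_f+\lambda_k(d-\ell))}\big(1+O(e^{-\epsilon s})\big)\quad\text{as }s\to+\infty.$$
By (F3), $\theta-t_f+\lambda_k(d-\ell)=0$. Applying (F3) to $A-1$ then gives $A\equiv1$, which is (15).

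Consequently $a_k$ and $e^{a_k(d-\ell)}=R'/(BR)$ are both algebraic. They therefore continue to meromorphic functions on one compact Riemann surface. If $a_k$ is not constant, it has a pole there. Unless $d=\ell$, that pole is an essential singularity of $e^{a_k(d-\ell)}$, which is impossible. ∎

**Theorem 2 (Steady state).** *Suppose the fault occurs in steady state.*

1. *If the network is not blind for $\Phi$, then $|\mathcal S|\le N$.*
2. *If the line is dispersive, then $|\mathcal S|\le2r-1$. If also $r=1$ or $n_3=1$, then $\mathcal S=\{\ell\}$. For rational $\Phi$, both statements hold for $\mathcal S_{\rm rat}$.*

*Proof:* By Lemma 2, only collinear $T$ need be considered. Clause 2 then follows from Lemma 3. For Clause 1, combining (6) and (15) with $B=1$ shows that every solution is a zero of
$$h(d)e^{\gamma_k(d-\ell)}\big(\Phi+Z(\ell)\big)-\Phi-Z(d),$$
which lies in $\mathcal W^2$. If there are $N+1$ solutions, this function vanishes identically for every large real $s$. The network is then blind, with $V(d)=e^{\gamma_kd}$. ∎

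This has a direct consequence for the algorithm of [1]. That algorithm recovers estimates $\hat V_4,\hat I_4$ from $u$ using $\underline Y(s;d)^\dagger$, sets $\hat V_f:=-\Phi\hat I_4$, and minimises
$$J(d,\theta):=\int_0^\theta|\hat v_f|^2dt+\int_\theta^{t_1}|\hat v_f-\hat v_4|^2dt$$
over a horizon $t_1$. It is shown in [1, Corollary 2] that $J(\ell,t_f)=0$.

**Corollary 1 (Unique minimiser).** *Suppose the line is dispersive, the fault occurs in steady state, $n_3=1$, $\Phi\not\equiv0$ and $t_1>t_f+\lambda_1L$. If $J(d,\theta)=0$ with $d\in\operatorname{int}\mathcal D$ and $0\le\theta\le t_1$, then $d=\ell$.*

*Proof:* Here $\underline Y$ is square and invertible, so the estimates satisfy (3) exactly. Thus $-\hat I_4=I_f/h(d)$. Since $J=0$, $\hat v_f$ vanishes before $\theta$. The positive real function $1/\Phi$ is polynomially bounded on $\sigma\ge\beta$, so $\hat\imath_4$ also vanishes before $\theta$, by (F2). The identity $\hat v_f=\mathbf 1(t-\theta)\hat v_4$ on $[0,t_1]$ now gives (6), up to an error $O(e^{-t_1\sigma})$. Apply Lemma 3. ∎

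## V. Worst-Case Networks

Call the line *decoupled* if a constant real change of conductor coordinates splits it into scalar lines, maps $b$ to $(1,\dots,1,0,\dots,0)$ with $r$ ones, and gives the first $r$ lines the propagation functions $\gamma_1,\dots,\gamma_r$. Every lossless line is decoupled, and so is the line of Case Study 1.

**Theorem 3 (Sharpness).** *Fix a decoupled line, a search domain $\mathcal D$ and a fault resistance $\Phi=R_f>0$. In each case below, there is a passive reciprocal network satisfying Assumptions 1–3, with sources, in which suitably timed faults at all points of $X$ produce the same $u$, and $\mathcal S=X$.*

1. *$X$ is any set of $N$ points in $\operatorname{int}\mathcal D$. The network has $n_3=1$ and is not blind. If the line is lossless, the faults can be taken in sinusoidal steady state.*
2. *The line is dispersive, and $X$ is any set of $2r-1$ points in $\operatorname{int}\mathcal D$. The network has $n_3=2$, and the faults occur in sinusoidal steady state at any prescribed frequency $\omega>0$.*
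3. *$X=\operatorname{int}\mathcal D$. The network has $n_3=1$ and is blind.*

### A. Passive realisation

The change of coordinates is implemented by ideal transformers. The $n-r$ unexcited lines are terminated in resistors and ignored. Port 2 is an isolated unit resistor, as in [1].

The $k$th scalar line has characteristic impedance $\zeta_k=\sqrt{(L_ks+R_k)/(C_ks+G_k)}$. On $\mathbb C^+$, the function $a_k$ is bounded, $\operatorname{Re}\gamma_k\ge0$, and $|\arg\zeta_k|\le\pi/4$. Define $p(d)\in\mathbb C^{2r}$ by
$$p_k:=\zeta_k^{1/2}e^{-\gamma_kd},\qquad p_{-k}:=\zeta_k^{1/2}e^{-\gamma_k(L-d)}\qquad(1\le k\le r).$$
After each voltage wave is divided by $\zeta_k^{1/2}$, the edge equations become
$$w^-=Pw^++\tfrac12pI_4,\qquad V_4=p^\top w^++Z_0I_4,\tag{17}$$
where $P=P^\top$ and $\|P\|\le1$ on $\mathbb C^+$.

**Lemma 4 (Realisation).** *Let $K=K^\top\in\mathcal H_\infty^{2r\times2r}$ and $Q\in\mathcal H_\infty^{n_3\times2r}$ be real for real $s$. Suppose $\|Qp(d)\|^{-1}=O(e^{c\sigma})$ uniformly on $\mathcal D$, for some $c$. For all small $\varepsilon>0$, there is a passive reciprocal network with $2r$ voltage sources and a resistive load, such that*
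$$T=\varepsilon(Qp,-Qp),\qquad Z=Z_0+\varepsilon p^\top Kp,\qquad V^0=\varepsilon p^\top V_1.\tag{18}$$
*It satisfies Assumption 3, and its admittance has the properties in Assumption 1.*

*Proof:* Define
$$S:=2\varepsilon K(\mathbf I+2\varepsilon PK)^{-1},\qquad F:=2\varepsilon(\mathbf I-SP),\qquad H:=2\varepsilon Q(\mathbf I-PS).$$
Then $S$ is symmetric and $(\mathbf I-SP)^{-1}S=2\varepsilon K$. Connect the line ends, Port 1 and Port 3 to the junction with scattering matrix
$$\Sigma:=\begin{bmatrix}S&F&H^\top\\F^\top&0&0\\H&0&0\end{bmatrix}.$$
Its reference impedances, collected in a diagonal matrix $\zeta$, are $\zeta_k$ at the line ends and $1$ elsewhere. Its admittance is the symmetric matrix
$$Y_J=\zeta^{-1}-2\zeta^{-1/2}\Sigma(\mathbf I+\Sigma)^{-1}\zeta^{-1/2}.$$
For small $\varepsilon$, $\|\Sigma\|\le\frac15$ on $\mathbb C^+$, and so
$$\operatorname{Re}\,x^*Y_Jx\ge\big(\cos\tfrac\pi4-\tfrac12\big)\|\zeta^{-1/2}x\|^2\ge0.$$
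The junction is therefore passive and reciprocal.

Let $x=(x_1,x_3)$ and $y=(y_1,y_3)$ be the incident and outgoing waves at Ports 1 and 3. Insert unit series resistors at Port 1, so that $V_1=2x_1$. Load Port 3 with unit resistors, so that $x_3=0$ and $V_3=-I_3=y_3$. Solving (17) together with $w^+=Sw^-+Fx_1$ and $y_3=Hw^-$ gives (18).

To obtain the admittance, remove the load. Eliminating $w^\pm$ gives
$$y=\Theta x+qI_4,\qquad V_4=ZI_4+2q^\top x,$$
where $q_3=\varepsilon Qp$. As $\sigma\to\infty$, we have $\Theta\to0$, $q\to0$ and $Z\to Z_0(\infty)>0$, uniformly in $d\in\mathcal D$ and $\operatorname{Im}s$. Hence the map
$$(x_1,x_3,I_4)\mapsto(V_1,V_3,V_4)=(2x_1,\ x_3+y_3,\ V_4)$$
has a bounded inverse on some right half-plane. There, $Y$ exists and is bounded, continuous, and analytic in $s$.

Finally, setting $V_1=V_3=0$ gives $I_3=-2(\mathbf I+\Theta_{33})^{-1}q_3I_4$ and $|V_4|\asymp|I_4|$. Thus $\|Y_{34}\|\asymp\|Qp\|$. Since $\underline Y=\operatorname{diag}(1,Y_{34})$, the bounds (1) follow. ∎

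*Remark 1 (Admissible coefficients):* Call a function *tame* if it is analytic on $\mathbb C^+$, real for real $s$, and $O(e^{c\sigma})$ on all of $\mathbb C^+$ for some $c$. Let $f(s):=e^{-c's}s/(s+1)$ with $c'$ large. Since $\zeta_k^{-1}=O(1+|s|^{-1/2})$, multiplication by $f$ turns any element of $\mathcal W$ with tame coefficients into the form $Qp$. Likewise, it turns any such element of $\mathcal W^2$ into the form $p^\top Kp$. In both cases the matrix is real and bounded, and $K$ can be taken symmetric.

*Remark 2 (Signals):* Every transfer function below is built from delays and functions analytic at $\infty$, by sums, products and Neumann series in strictly delayed terms. Each is therefore the transform of a measure of at most exponential growth. Since the sources are exponentially bounded, so are all port signals. Delaying the sources and fault times together makes $u$ vanish on $[0,3\tau)$. The remaining parts of Assumption 1 thus hold.

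### B. Proof of Theorem 3

*Clause 1.* Let $X=\{d_1,\dots,d_N\}$, and let $\nu_0,\dots,\nu_N$ be the distinct functions $\gamma_k+\gamma_m$, including zero. With $d_0:=d$, define
$$\Omega(d):=\det\big[e^{-\nu_md_i}\big]_{i,m=0}^N\in\mathcal W^2.$$
Its coefficients are tame, and it vanishes on $X$ for every $s$. For large real $s$, (F1) shows that it has no other zero, and that none of its coefficients vanishes.

Apply Lemma 4 with $Qp=p_1$ and $p^\top Kp=f\Omega$. Drive only the source with index $-1$, using a nonzero bounded signal with transform $G$. Then
$$Z=Z_0+\varepsilon f\Omega,\qquad V^0(d)=\varepsilon\zeta_1^{1/2}e^{-\gamma_1(L-d)}G,\qquad h(d)=e^{-\gamma_1(d-\ell)}.$$
The product $TV^0$ is independent of $d$, and $Z=Z_0$ on $X$. If the switch closes before the source starts, then $E=V^0$. By (5), all such faults in $X$ produce the same $u$.

Conversely, let $\ell\in X$, and let $(d,\theta)$ be any solution. By (6),
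$$E(d,\theta)=V^0(d)\,\frac{R_f+Z(d)}{R_f+Z_0}.$$
Hence $V^0(d)=O(e^{-\theta\sigma})$, and (F2) gives $E(d,\theta)=V^0(d)$. Therefore $Z(d)=Z_0$, so $d\in X$.

Blindness would require $R_f+Z\in e^{-\gamma_1d}\mathcal W$. For large real $s$, this space contains no growing exponential, whereas $Z$ contains $e^{2\gamma_1d}$. So the network is not blind.

If the line is lossless, take the source to be a switched-on sinusoid. Let the fault at $d\in X$ occur at time $\theta_*-\lambda_1d$, with $\theta_*$ large. These faults are in steady state, and $E$ is $e^{\lambda_1ds}$ times a function independent of $d$. They again produce the same $u$, and $\mathcal S=X$ by Clause 1 of Theorem 2.

*Clause 3.* Repeat the first construction with $K=0$. Then $Z=Z_0$ and $TV^0$ is independent of $d$, so every location is a solution and the network is blind.

*Clause 2.* Take $K=0$, so that $Z=Z_0$. Write $X=\{d_1<\dots<d_{2r-1}\}$.

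*Excitation.* Let $G$ be the transform of a sinusoid of frequency $\omega$, switched on at a time $t_s>\lambda_1L$. By (18), the sources with indices $\pm1$ can produce $V^0(d)=\cosh(\gamma_1d)G$. The function $\cosh(\gamma_1d)$ is entire in $s$, and is $O(e^{\lambda_1d|\sigma|})$ on $\mathbb C$. It is therefore the transform of a distribution supported in $[-\lambda_1d,\lambda_1d]$ [11, Theorem 7.3.1].

For $t>t_s+\lambda_1L$, it follows that $v^0(d,t)$ is a sinusoid of relative amplitude $|\cosh(\gamma_1(\hat\jmath\omega)d)|$. This is nonzero, because a dispersive mode is lossy, so $\gamma_1(\hat\jmath\omega)^2$ is not real.

*Fault times.* Choose $k_1,\dots,k_{2r-1}\in\mathcal K$ with $\lambda_{k_1}>\dots>\lambda_{k_{2r-1}}$. Choose constants $\mu_m$ such that
$$\delta(d):=\min_m(\mu_m+\lambda_{k_m}d)$$
is attained at $d_i$ by $m=i$ alone. Let the fault at $d_i$ occur at $\theta_i:=\theta_*-\delta(d_i)$. Here $\theta_*$ is large enough for steady state, and is chosen so that every $v^0(d_i,\theta_i)\ne0$. Then
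$$E(d_i,\theta_i)=e^{-s\theta_i}\frac{\chi_i(s)}{s^2+\omega^2},$$
where $\chi_i$ is a real polynomial of degree exactly one.

*First sensor.* Define
$$A_{im}:=e^{s\delta(d_i)-s\mu_m-\gamma_{k_m}d_i},\qquad\psi_i:=\prod_{m\ne i}\frac{\chi_m}{s+1},\qquad c:=\operatorname{adj}(A)\,\psi,$$
and put $h_1(d):=\sum_mc_me^{-s\mu_m-\gamma_{k_m}d}$. Its coefficients are tame, and $h_1(d_i)=e^{-s\delta(d_i)}\psi_i\det A$. Consequently
$$h_1(d_i)E(d_i,\theta_i)\ \text{ is independent of }i.\tag{19}$$
As $\sigma\to\infty$, $A$ tends uniformly to an invertible diagonal matrix, and each $\psi_i$ to a nonzero constant. Each $c_m$ therefore tends to a nonzero constant. On a small open neighbourhood $\mathcal U$ of $X$, one term of $h_1$ dominates, and $|h_1(d)|\asymp e^{-\delta(d)\sigma}$.

*Second sensor.* With $d_0:=d$, put
$$h_2(d):=\det\big[e^{-\gamma_kd_i}\big]_{0\le i<2r,\ k\in\mathcal K}.$$
This has tame coefficients and vanishes on $X$. For $d\in\mathcal D\setminus\mathcal U$, the nodes are uniformly separated. By the rearrangement inequality, one term of the determinant then dominates all the others by a uniform exponential factor. Hence $|h_2(d)|^{-1}=O(e^{C\sigma})$ on $\mathcal D\setminus\mathcal U$.

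Together, the two sensors satisfy the lower bound required by Lemma 4, with $Qp=f\cdot(h_1,h_2)$. By (5), (19) and $h_2(d_i)=0$, all $2r-1$ faults produce the same $u$. By Clause 2 of Theorem 2, there is no other solution. ∎

*Remark 3 (Number of sensors):* Clause 2 uses two sensors, while Theorem 2 gives uniqueness with one. The difference lies in (1). When $r>1$, the two sensors above satisfy it jointly, but neither does so alone.

### C. The interval restriction is necessary

For arbitrary sources, the bound of Theorem 1 does not hold on the whole search domain.

**Proposition 2.** *There is a passive reciprocal network satisfying Assumptions 1–3 that is not blind, and has $N=2$ and $|\mathcal S|\ge3$.*

*Proof:* Take one conductor with $\mathbf L=\mathbf C=\mathbf R=\mathbf G=1$, so that $\gamma=s+1$ and $Z_0=\frac12$. Let $L=6$, $\mathcal D=[\frac12,\frac{11}2]$, $\Phi=R_f>0$ and $z:=e^{-2\gamma}$. Apply Lemma 4 with $Qp=e^{-\gamma d}$ and
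$$K=\frac1{(1-z^3)(1-z^4)}\begin{bmatrix}z^4&-\frac12(z^2+z^3)\\-\frac12(z^2+z^3)&z\end{bmatrix}.$$
Writing $w:=e^{-2\gamma d}$,
$$p^\top Kp=\frac{z^4(w-z)(w-z^2)}{(1-z^3)(1-z^4)\,w}.$$
Thus $Z(1)=Z(2)=\frac12$ and $Z(5)=\frac12+\varepsilon z^2$. The term in $1/w$ excludes blindness, as in the proof of Clause 1.

Let $G$ be the transform of a pulse supported in $[t_*,t_*+1]$, with $t_*$ large. Choose the sources so that
$$V^0(d)=G\big(e^{\gamma d}+\varepsilon'e^{\gamma(6-d)}\big),\qquad\varepsilon':=\varepsilon/(R_f+\tfrac12).$$
Let the fault at $d$ occur at time $t_*-d$, when the first term begins. The second term is supported in $[t_*+d-6,\ t_*+d-5]$. It precedes the fault for $d=1,2$, and follows it for $d=5$.

Hence $E=Ge^{\gamma d}$ for $d=1,2$, and $E=Ge^{5\gamma}(1+\varepsilon'z^2)$ for $d=5$. In all three cases,
$$\frac{e^{-\gamma d}E}{R_f+Z(d)}=\frac{G}{R_f+\frac12},$$
so the measurements coincide by (5). ∎

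## VI. Concluding Remarks

For passive one-port faults on uniform lines, the assumptions of [1] limit the ambiguity of exact measurements in terms of the number of excited modes alone. With known impedance, a fault in steady state and a network that is not blind, the worst case on a generic lossless line is exactly $2r^2$ locations. On a decoupled dispersive line in steady state, it is exactly $2r-1$. For example, a line-to-ground fault in steady state on the line of Case Study 1 leaves at most three candidates in any admissible network, and some passive network leaves three.

Several questions remain. For arbitrary sources, the local bound is sharp, but the largest total number of solutions is not determined here. The worst-case networks contain tuned delays, so lumped terminations may admit smaller bounds. The upper bounds concern exact solutions, and give no error estimate under noise. When $n_3>1$, the cost $J$ may also have zeros outside $\mathcal S$, because the pseudoinverse discards part of the data. Finally, faults with several ports would require a matrix version of Proposition 1.
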